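# A Short Derivation of the Moments of Measured Spin Asymmetries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Manayenkov obtained the exact expected values and variances of the measured spin asymmetry, without background ($\xi$) and after background subtraction ($\eta$), together with their limits at high statistics. We derive these results from one elementary property of the Poisson weights. The point is to apply it to $1-\xi^2$ and $1-\eta^2$, whose numerators are products of two independent factors. The formulas for $\xi$ then take a few lines and need neither the binomial law nor the evaluation of any double sum. The same lines cover $\eta$. The asymptotic formulas follow from a single Taylor estimate, which also removes a spurious term from the published expansion of $\langle\eta\rangle$.

## 1 Introduction

A spin asymmetry is measured by counting events for two opposite polarizations. The detector efficiency cancels in the ratio of the counts if the kinematic bin is narrow. Since a narrow bin holds few events, the mean and the variance of this ratio are needed exactly.

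Let $p,n$ be the two counts, and let $m,k$ be the counts subtracted from them as background. The four are independent Poisson variables with means $x,y,z,t$, where $x+y>z+t$. The measured asymmetries and the physical asymmetry are

$$
\xi=\frac{p-n}{p+n},\qquad
\eta=\frac{(p-m)-(n-k)}{(p-m)+(n-k)},\qquad
C=\frac{(x-z)-(y-t)}{(x-z)+(y-t)} .
$$

When discussing $\xi$ we put $z=t=0$. The symbol $\mathsf E$ denotes the unconditional expectation. Brackets $\langle\cdot\rangle$ and the variances $\delta\xi^2$, $\delta\eta^2$ are conditional on the event that the denominator is positive. For $\eta$ one may instead condition on a nonzero denominator, and we treat both conventions.

The central result of Manayenkov [1] is that, for all $x,y$,

$$
\langle\xi\rangle=C,\qquad
\delta\xi^2=(1-C^2)\,\frac{\phi(x+y)}{1-e^{-x-y}},\qquad
\phi(s)=e^{-s}\sum_{r\ge1}\frac{s^r}{r\cdot r!}. \tag{1}
$$

He also gave exact formulas for $\langle\eta\rangle$ and $\langle\eta^2\rangle$, showed that $\delta\eta^2$ is finite, and found the asymptotics for many events at a finite ratio of background to signal. His derivation passes through Laplace integrals and Bessel series and, for the asymptotics, oscillatory integrals with logarithmic singularities.

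The simplest earlier proof of (1) known to us conditions on $p+n$. One shows that $p$ is then binomial, a classical fact [2], inserts the mean and variance of the binomial law, and averages over $p+n$. Dembinski and Schmelling [3, Sect. 2] do this for the efficiency $(1+\xi)/2$. That proof is short, but it does not carry over directly to $\eta$, because fixing the denominator of $\eta$ does not give a binomial law. In [3] the background is treated by approximate error propagation.

We use only the relation $p\cdot x^p/p!=x\cdot x^{p-1}/(p-1)!$. For any $F$ of polynomial growth it gives the *shift rule*

$$
\mathsf E\,[\,p\,F(p,n,m,k)\,]=x\,\mathsf E\,F(p+1,n,m,k), \tag{2}
$$

and likewise for $n$, $m$, $k$. This is the Stein–Chen identity [4]. It is a known tool for computing moments of Poisson variables [5] and partial moments of their differences [6]. Shifts of the summation index and the products $pn$, $p(p-1)$ also occur in [1]. Our contribution is to apply (2) to $1-\xi^2$ and $1-\eta^2$, and to compare the outcome with the same rule for the denominator instead of evaluating it.

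## 2 Expected value and variance without background

Put $N=p+n$ and $s=x+y$, and let $f$ be bounded. Raising either count by one raises $N$ by one. Hence (2), applied once and then twice, gives

$$
\mathsf E[(p-n)f(N)]=(x-y)\,\mathsf Ef(N+1),\qquad
\mathsf E[Nf(N)]=s\,\mathsf Ef(N+1), \tag{3}
$$

$$
\mathsf E[4pn\,f(N)]=4xy\,\mathsf Ef(N+2),\qquad
\mathsf E[N(N-1)f(N)]=s^2\,\mathsf Ef(N+2). \tag{4}
$$

In each line the two right-hand sides are proportional, with factors $(x-y)/s=C$ and $4xy/s^2=1-C^2$ respectively. Take $f(N)=1/N$ in (3) and $f(N)=1/N^2$ in (4), with $f(0)=0$, and divide by $\mathsf P(N>0)$. Since $4pn/N^2=1-\xi^2$, we obtain

$$
\langle\xi\rangle=C,\qquad
1-\langle\xi^2\rangle=(1-C^2)\bigl(1-\langle1/N\rangle\bigr).
$$

Therefore

$$
\delta\xi^2=(1-C^2)\,\langle1/N\rangle. \tag{5}
$$

As $N$ is Poisson with mean $s$, we have $\langle1/N\rangle=\phi(s)/(1-e^{-s})$ by the definition of $\phi$. **This proves (1).**

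Even the law of $N$ is contained in (3): if $f$ is the indicator of $r$, the second identity reads $r\,\mathsf P(N=r)=s\,\mathsf P(N=r-1)$. The bound $\delta\xi^2\le1-C^2$ is immediate from (5).

## 3 Inclusion of background events

Let $D=(p-m)+(n-k)$ and $b=z+t$. Let $R$ be the set of positive integers or the set of nonzero integers, according to the convention chosen. Put $g(r)=1/r$ for $r\in R$ and $g(r)=0$ otherwise. With $P_r=\mathsf P(D=r)$, define

$$
W=\sum_{r\in R}P_r,\qquad
G_j=\mathsf E\,g(D+j)=\sum_{r\in R}\frac{P_{r-j}}{r},\qquad
H_j=\mathsf E\,g(D+j)^2=\sum_{r\in R}\frac{P_{r-j}}{r^2}.
$$

**Exact moments.** Raising $p$ or $n$ raises $D$, and raising $m$ or $k$ lowers it. So (2) gives

$$
\begin{aligned}
\mathsf E[(p-m)f(D)]&=x\,\mathsf Ef(D+1)-z\,\mathsf Ef(D-1),\\
\mathsf E[(n-k)f(D)]&=y\,\mathsf Ef(D+1)-t\,\mathsf Ef(D-1).
\end{aligned} \tag{6}
$$

Subtract these identities with $f=g$. Next, note that $1-\eta^2=4(p-m)(n-k)/D^2$, and apply them in succession with $f=g^2$. This is allowed because shifting $p$ or $m$ leaves $n-k$ unchanged. The results are

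$$
W\langle\eta\rangle=(x-y)\,G_1+(t-z)\,G_{-1}, \tag{7}
$$

$$
W\bigl(1-\langle\eta^2\rangle\bigr)=4\bigl[\,xy\,H_2-(xt+yz)\,H_0+zt\,H_{-2}\bigr]. \tag{8}
$$

**These formulas give the mean and the variance of $\eta$ under both conventions.** Both are finite, since $|g|\le1$.

Adding the identities (6) with $f=g$ gives $W=sG_1-bG_{-1}$. We multiply this by $C$ and subtract it from (7). With $v=s-b$, the exact bias is

$$
\langle\eta\rangle-C=\frac{2(xt-yz)}{v}\cdot\frac{G_{-1}-G_1}{W}. \tag{9}
$$

**Integral form.** We now check that (7) and (8) are the formulas of [1]. This step only changes notation and is not used later. We have $\mathsf E\,w^D=\exp\{s(w-1)+b(1/w-1)\}$. For any $a>1$ put

$$
\mathcal J[F]=\frac1{2\pi}\int_0^{2\pi}F(w)\,\mathsf E\,w^D\,d\theta,\quad w=ae^{i\theta},
\qquad L_q=\sum_{r\ge1}\frac{w^{-r}}{r^q}.
$$

Then $P_r=\mathcal J[w^{-r}]$. For the region $D>0$, termwise integration gives

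$$
W=\mathcal J[L_0],\qquad G_j=\mathcal J[w^jL_1],\qquad H_j=\mathcal J[w^jL_2].
$$

Put $X=xw-z/w$ and $Y=yw-t/w$. The right side of (8) is $\mathcal J[4XYL_2]$. Two applications of the sum of the identities (6) give

$$
W=\mathsf E[D^2g(D)^2]=\mathcal J\bigl[\{(X+Y)^2+sw+b/w\}L_2\bigr].
$$

Hence

$$
W\langle\eta\rangle=\mathcal J[(X-Y)L_1],\qquad
W\langle\eta^2\rangle=\mathcal J\bigl[\{(X-Y)^2+sw+b/w\}L_2\bigr]. \tag{10}
$$

Since $L_1=-\ln(1-1/w)$, the first formula is [1, Eq. (76)]. The second is [1, Eq. (83)], because

$$
\int_0^\infty\frac{\alpha e^{-\alpha}\,d\alpha}{1-e^{-\alpha}/w}=wL_2,\qquad
\int_0^\infty\frac{\alpha e^{-2\alpha}\,d\alpha}{1-e^{-\alpha}/w}=w^2L_2-w,
$$

and the separate Bessel term there equals $(x-y)^2P_{-1}/W=(x-y)^2\mathcal J[w]/W$.

The exchange $p\leftrightarrow k$, $n\leftrightarrow m$ reverses the signs of $D$ and $\eta$. For the region $D\ne0$ we therefore take the right sides of (10) and their images under $x\leftrightarrow t$, $y\leftrightarrow z$. We subtract the image in the first formula, add it in the second, and use $W=1-P_0$. This gives [1, Eqs. (93), (96)].

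**High statistics.** Put $u=s+b$, and let $v\to\infty$ with $b/v$ bounded. Then $x,y,z,t,u=O(v)$ and $C=O(1)$. The constants in the error terms depend only on the bound for $b/v$. In the Appendix we show that $W=1-O(v^{-4})$, and that

$$
\mathsf E\,h(D)=\frac1{v^2}\Bigl(1+\frac{3u}{v^2}\Bigr)+\frac c{v^3}+O(v^{-4}) \tag{11}
$$

for every fixed bounded $h$ with $h(r)=r^{-2}+c\,r^{-3}+O(r^{-4})$ as $r\to+\infty$.

The function $\frac12[g(r-1)-g(r+1)]$ equals $1/(r^2-1)$ for $r\ge2$, so it has $c=0$. Thus (9) gives

$$
\langle\eta\rangle=C+\frac{4(xt-yz)}{v^3}\Bigl(1+\frac{3u}{v^2}\Bigr)+O(v^{-3}). \tag{12}
$$

The function $g(r+j)^2$ has $c=-2j$. Since $4(x-z)(y-t)=(1-C^2)v^2$, formula (8) gives

$$
1-\langle\eta^2\rangle=(1-C^2)\Bigl(1+\frac{3u}{v^2}\Bigr)-\frac{16(xy-zt)}{v^3}+O(v^{-2}). \tag{13}
$$

Put $U=x+z$ and $V=y+t$, so that $u=U+V$. From $x-z=(1+C)v/2$ and $y-t=(1-C)v/2$ we get

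$$
\frac{4(xy-zt)}v=(1+C)V+(1-C)U,\qquad
\frac{4(xt-yz)}v=(1+C)V-(1-C)U. \tag{14}
$$

Insert (12)–(14) into $\delta\eta^2=\langle\eta^2\rangle-\langle\eta\rangle^2$. The coefficient of $U/v^2$ is $(1-C)[-3(1+C)+4+2C]=(1-C)^2$. That of $V/v^2$ follows by $C\to-C$. Hence

$$
\delta\eta^2=\frac{(1-C)^2(x+z)+(1+C)^2(y+t)}{v^2}+O(v^{-2}). \tag{15}
$$

This is [1, Eq. (102)], since $Cv(U-V)=(x-y)^2-(z-t)^2$. At $z=t=0$ it gives $\delta\xi^2=(1-C^2)/s+O(s^{-2})$.

By the second identity in (14), formula (12) agrees with [1, Eq. (100)], except that the latter contains an extra term $C/v^2$. That term should be deleted. At $z=t=0$ it would give $\langle\xi\rangle=C(1+s^{-2}+\dots)$, contrary to (1).

## 4 Conclusions

The shift rule (2), applied to the numerators of $\xi$ and $1-\xi^2$, proves that $\xi$ is unbiased and yields its exact variance. Compared with the conditioning proof, this dispenses with the conditional law and its two moments. For $\xi$ alone the saving is modest.

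The larger gain is that the same argument works with background. It gives the exact moments (7), (8) under both conventions, the finiteness of the variance, and the exact bias (9). The asymptotic formulas (12), (15) then follow, with error estimates, from (11) alone. We have not repeated the expansions in small $z,t$ or the numerical illustrations, which [1] deduces from the exact formulas.

## 5 Appendix

We prove (11) and the estimate for $W$. Put $\Delta=D-v$. Then

$$
\ln\mathsf E\,e^{\lambda\Delta}=s(e^\lambda-1-\lambda)+b(e^{-\lambda}-1+\lambda),
$$

so the first cumulant of $\Delta$ vanishes and the following ones are $u,v,u,v,\dots$ Therefore

$$
\mathsf E\Delta=0,\qquad \mathsf E\Delta^2=u,\qquad \mathsf E\Delta^3=v,\qquad \mathsf E\Delta^8=O(v^4).
$$

The last estimate holds because each term of the eighth moment is a product of at most four cumulants. In particular,

$$
1-W\le\mathsf P(|\Delta|\ge v)\le \mathsf E\Delta^8/v^8=O(v^{-4}).
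$$

For large $v$ and every value of $D$,

$$
h(D)=\frac1{v^2}-\frac{2\Delta}{v^3}+\frac{3\Delta^2}{v^4}-\frac{4\Delta^3}{v^5}
+c\Bigl(\frac1{v^3}-\frac{3\Delta}{v^4}\Bigr)+O\Bigl(\frac1{v^4}+\frac{\Delta^8}{v^8}\Bigr). \tag{16}
$$

Indeed, if $|\Delta|\le v/2$, Taylor's formula for $D^{-2}$ and $D^{-3}$ leaves an error $v^{-4}\,O(1+q+q^2)$ with $q=\Delta^2/v$, and $1+q+q^2\le3(1+q^4)$. If $|\Delta|>v/2$, then $h(D)$ and every displayed term are $O(\Delta^8/v^8)$. Taking the expectation of (16) gives (11).
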